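# Canonical Correlation Analysis below the Cost of $k$ Least-Squares Problems: Algorithms for Very Tall or Very Wide Sparse Data, Extensions, and Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Canonical Correlation Analysis (CCA) between a $d\times n$ data matrix and $k$ labels reduces to $k$ least-squares problems. For data with $z$ nonzero entries, solving them accurately costs about $zk$, or about $nd$ by fast dense multiplication. In this paper, we show that both costs can be beaten by polynomial factors. Let $u=\min(n,d)$, $N=\max(n,d)$, $z\ge N$, and $k=u^\theta\le u$. For integer data, linearly independent labels, and any fixed $\varepsilon>0$, a randomized algorithm computes the full CCA with residual error $2^{-L}$ in time $(z^{1-\theta}(nd)^\theta u^\varepsilon+u^{c(\varepsilon)})L^{O(1)}$. Here $L$ also bounds the bit length and the logarithm of the conditioning. No eigenvalue gap is needed. When $N$ is a sufficiently large power of $u$, the worst-case overhead over $z+Nk$ falls from about $u^{1/2}$ to about $u^{1/4}$. In the same regime, if $z\ge N\sqrt{uk}$, the time becomes almost linear in $z$ after a preprocessing step that does not use the labels. The results rest on a new exact algorithm for multiplying a sparse matrix by $k$ vectors. They are asymptotic, and the constants are far too large for practical use.

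**Index Terms**—Canonical correlation analysis, least squares, multilabel learning, sparse matrix multiplication, input-sparsity time

## 1 INTRODUCTION

CANONICAL Correlation Analysis (CCA) [1] finds the most strongly correlated linear features of two views of a sample. In multilabel learning, the views are a data matrix and a matrix of $k$ labels. The data matrix is often large and sparse, so the cost of CCA should be measured against its number $z$ of nonzero entries.

Least squares is well understood on this scale. A single problem can be solved to high accuracy in time nearly linear in $z$, plus a polynomial in the smaller dimension of the matrix [4]. Sun, Ji, and Ye [2] sought the same scalability for CCA. They reduced it, under a rank condition, to $k$ least-squares problems with a common matrix. The condition was later removed [3].

This reduction leaves a factor $k$, because each iteration multiplies the data by $k$ vectors. For very tall or very wide matrices, fast rectangular multiplication [6] removes the factor, but it replaces $z$ by the dense size $nd$. It is therefore natural to ask whether one can exploit the sparsity and share work among the labels at the same time.

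In this paper, we show that this is possible. Write $u=\min(n,d)$, $N=\max(n,d)$, and $k=u^\theta\le u$, and let $z\ge N$. The following bounds hold for integer inputs with linearly independent labels and any fixed $\varepsilon>0$. They omit a polynomial in the precision parameter $L$ defined below.

1. All canonical correlations and directions can be computed in randomized time $z^{1-\theta}(nd)^\theta u^\varepsilon+\operatorname{poly}(u)$ (Theorem 5.1). For example, take very tall data with $\sqrt d$ nonzeros per sample and $k=\sqrt d$. Then $zk=nd$, and the new cost is $nd^{3/4+\varepsilon}$.
2. After the data matrix has been preprocessed, each label matrix can be handled in time $(z+N\sqrt{uk})u^\varepsilon+\operatorname{poly}(u)$ (Theorem 6.1). The preprocessing takes this time plus $zku^\varepsilon$.
3. Suppose that both dimensions exceed a sufficiently large power of $k$, and that the density is at least a fixed inverse power of $k$. Then one iteration for all $k$ labels costs $zk^\varepsilon$, whatever the aspect ratio (Theorem 6.2).

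We do not reach almost linear time for all parameters. Theorem 7.1 shows that doing so for tall data would give an almost linear algorithm for exact sparse-by-dense multiplication.

**Notations.** The data matrix is $X\in\mathbb Z^{d\times n}$, and the label matrix $Y\in\mathbb Z^{k\times n}$ has rank $k$. Fixed-point data are covered by scaling. We assume $2\le k\le u$ and put $\theta=\log k/\log u$. The symbol $z$ denotes the larger of $N$ and the number of nonzeros of $X$. We are given an integer $L$ such that $nd$ and the absolute values of all entries are at most $2^L$, and all nonzero singular values of $X$ and $Y$ are at least $2^{-L}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $[p]=\{1,\dots,p\}$. Time is measured on a word RAM with words of logarithmic length. Throughout, $0<\varepsilon\le1$ is fixed, constants may depend on it, and $\tilde O$ hides a factor $L^{O(1)}$.

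## 2 BACKGROUND AND RELATED WORK

This section fixes the computational problem and recalls earlier results.

### 2.1 Canonical Correlation Analysis

Let $P_X=X^T(XX^T)^\dagger X$ and $H=Y^T(YY^T)^{-1/2}$. The squared canonical correlations $\rho_1^2\ge\dots\ge\rho_k^2$ are the eigenvalues of $H^TP_XH$.

A *$\delta$-accurate CCA* consists of $W\in\mathbb R^{d\times k}$, $V\in\mathbb R^{k\times k}$, and a diagonal matrix $\Lambda$ with nonincreasing entries such that

$$\|V^TYY^TV-I\|\le\delta,\qquad \|V^TYP_XY^TV-\Lambda\|\le\delta,\qquad \|X^TW-P_XY^TV\|\le\delta. \tag{1}$$

For $\delta=0$, the columns of $V$ are the canonical directions of the labels. The $j$th column of $W$ is the corresponding direction for the data, scaled by $\rho_j$. For $0<\delta<1$, the inequalities of Ostrowski and Weyl give $|\Lambda_{jj}-\rho_j^2|\le2\delta$.

Centering is handled as in [2], by centering $Y$ and appending a constant feature to $X$. This preserves sparsity.

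### 2.2 Least Squares with Many Targets

The least-squares solution for the targets $Y$ is $(XX^T)^\dagger XY^T$, and its fitted values are $P_XY^T$. Let $M$ be whichever of $X$ and $X^T$ has size $N\times u$. Iterative solvers spend their time on the products

$$MC\quad\text{and}\quad M^TB,\qquad C\in\mathbb Z^{u\times k},\ B\in\mathbb Z^{N\times k}. \tag{2}$$

Direct evaluation takes $O(zk)$ operations. The dense method of Lotti and Romani [6] takes $O(Nu^{1+\varepsilon})+\operatorname{poly}(u)$.

### 2.3 Related Work

Sketching gives approximate CCA at a cost polynomial in $1/\delta$ [7]. Iterative methods [8], [9], [10] pay for sparse products separately for each direction, and their iteration counts depend polynomially on an inverse gap or on $1/\delta$. The sparse multiplication algorithms of [11], [12] divide the work between direct and dense multiplication. When the rows of $M$ are equally sparse, this division gives the smaller of the two costs in Section 2.2. Lower bounds on the number of matrix-vector products [22], [23] do not limit how cheaply a batch of products can be computed.

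The closest work is that of Alman and Vassilevska Williams [13]. They compute any $N^2/\sqrt k$ prescribed entries of an $N\times k$ by $k\times N$ product in $O(N^2/k^{0.063})$ operations when $k\le N^{1/18}$. (These figures are quoted from memory, and no proof below uses them.) Their method prunes a variant of Coppersmith's algorithm [16]. It bounds the surviving products in two ways: by those that the requested entries touch, and by all products of a given type. We take this pruning and counting idea from them.

The cited bound is about $k^{0.437}$ per requested entry. Theorem 6.2 lowers the cost per nonzero to $k^\varepsilon$, at the price of a larger power of $k$ in the dimensions. Theorem 3.1 also gives savings when $k$ is any power of $u$ below one, and when the density is far below $1/k$.

Our identity in Lemma 3.1 is an aggregation identity in the tradition of Pan [15] and Schönhage [14]. Lemma 3.3 is a trimmed zeta transform [17]. Lemma 3.4 is local decoding of Reed–Muller codes [18], used in the manner of batch codes [19]. Section 6.1 uses a family with small intersections, as in [20]. Our contribution is the algorithm assembled from these parts and its running times.

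## 3 MULTIPLYING A SPARSE MATRIX BY $k$ VECTORS

In this section we compute the products in Eq. (2). All proofs are given in the supplementary file that follows the references.

We first define the index sets. Fix integers $2\le q\le p$ and $m\ge1$. A *cell* is an $m\times p$ array $\omega$ with entries in $[q]\cup\{*\}$ and at most one star in each row. Let $|\omega|$ be its number of stars. Write $\omega'\le\omega$ if $\omega'$ is obtained from $\omega$ by replacing some stars, possibly none, with elements of $[q]$.

The cells without stars form the *grid* $\mathcal G$. The letter $y$ always denotes a grid cell. Cells with $m$ stars are *boxes*, and are denoted by $\ell$. The *direction* $s(\ell)\in[p]^m$ lists the positions of the stars of $\ell$. The number $R$ of boxes satisfies

$$R=p^mq^{(p-1)m},\qquad |\mathcal G|=R(q/p)^m. \tag{3}$$

For $s\in[p]^m$, put $\omega[s]=(\omega_{1,s_1},\dots,\omega_{m,s_m})$. The boxes of direction $s$ partition the grid, and $y\mapsto y[s]$ identifies the grid cells below each of them with $[q]^m$.

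### 3.1 Basic Properties of the Grid

Let $f$ be a function on $\mathcal G$ with values in a field. For each direction $s$, let $\varphi_s$ be a function on $[q]^m$, extended by zero to words that contain a star. Define

$$\hat f(\omega)=\sum_{y\le\omega}f(y),\qquad \hat\varphi(\omega)=\sum_{s\in[p]^m}\varphi_s(\omega[s]). \tag{4}$$

**Lemma 3.1:** For every box $\ell$, with $s=s(\ell)$,

$$\sum_{y\le\ell}f(y)\varphi_s(y[s])=\sum_{\omega\le\ell}(-1)^{|\omega|}\hat f(\omega)\hat\varphi(\omega). \tag{5}$$

The left side is an inner product of length $q^m$. The terms on the right do not depend on $\ell$, so different boxes share them. For a set $\mathcal W$ of boxes, let $\mathcal D(\mathcal W)$ be the set of cells below some member of $\mathcal W$. The next lemma measures the sharing.

**Lemma 3.2:** Let $\gamma=\log q/\log p$. Then

$$|\mathcal D(\mathcal W)|\le2^m|\mathcal W|^{1-\gamma}R^\gamma .$$

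The additions can be shared as well.

**Lemma 3.3:** Let $\mathcal D=\mathcal D(\mathcal W)$. For functions $g$ on $\mathcal D$, define $(\zeta g)(\omega)=\sum_{\omega'\le\omega}g(\omega')$. Listing $\mathcal D$, applying $\zeta$, and applying $\zeta^T$ each take $O(mq|\mathcal D|)$ additions and table accesses.

### 3.2 Encoding the Rows

In Eq. (5), all directions see the same array $f$, and each direction has a single vector $\varphi_s$. In a matrix product, different rows carry unrelated data, and each row may meet every column. We bridge this difference with a code in which each message symbol can be recovered in a separate way for each column.

**Lemma 3.4:** Let $K=D^r$ and $t=rD$, and let $\pi>t$ be prime. Enumerate $\{0,\dots,D-1\}^r\subset\mathbb F_\pi^r$ as $\alpha_1,\dots,\alpha_K$. There is a linear map $E$ from $\mathbb F_\pi^K$ to the functions on $\mathbb F_\pi^r$ such that, for all $s,j\in[K]$,

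$$b_s=\sum_{\tau=1}^t\lambda_\tau\,(Eb)(\alpha_s+\tau\alpha_j),\qquad \lambda_\tau=(-1)^{\tau-1}\binom t\tau. \tag{6}$$

Both $E$ and $E^T$ can be applied in $O(rD\pi^r)$ field operations. For given $\tau\in[t]$, $\xi\in\mathbb F_\pi^r$, and $s$, at most one $j$ satisfies $\xi=\alpha_s+\tau\alpha_j$.

For constant $r$ and $\pi=O(D)$, the code has length $O(K)$ and each recovery reads $O(K^{1/r})$ symbols. Thus one nonzero of $M$ gives rise to only a few boxes, and sparsity survives the encoding.

### 3.3 The Product Theorem

The main result of this section combines the two constructions.

**Theorem 3.1:** Let $2\le k\le u\le N\le z\le Nu\le2^L$ and $\theta=\log k/\log u$. Let $M\in\mathbb Z^{N\times u}$ have at most $z$ nonzeros, and let $B\in\mathbb Z^{N\times k}$ and $C\in\mathbb Z^{u\times k}$. Assume that all entries have $O(L)$ bits. Then $MC$, $M^TB$, and the entries of $BC^T$ on the support of $M$ can be computed exactly and deterministically in time

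$$\tilde O\big(z^{1-\theta}(Nu)^\theta u^\varepsilon+u^c\big),\qquad c=2^{O(1/\varepsilon)}. \tag{7}$$

Since $z\ge N$, the first term is at least $Nk$. The case $k=u$ gives dense multiplication in time $\tilde O(Nk^{1+\varepsilon}+k^c)$.

## 4 LEAST SQUARES WITH $k$ TARGETS

Because the products are exact, they can be inserted into the usual sketch-and-precondition method [4] without loss of accuracy.

**Theorem 4.1:** With probability at least $0.9$, a matrix $U$ with $O(L)$-bit entries satisfying

$$\|X^TU-P_XY^T\|_F\le2^{-L}$$

can be computed within the time in Eq. (7). The algorithm accesses $X$ only through one sketch, computed in time $\tilde O(z)$, and $O(L)$ products of the form in Eq. (2).

No assumption is made on the rank of $X$.

## 5 EFFICIENT IMPLEMENTATION OF CCA

Algorithm 1 follows the two-stage reduction of [3]. Every multiplication involving the long dimension is carried out by Theorem 3.1.

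> **Algorithm 1** CCA via Shared Sparse Products
>
> **Input:** $X$, $Y$, $L$. Set $\delta=2^{-L}$.
>
> 1. Compute $YY^T$ and $XY^T$ exactly.
> 2. Compute $U$ with $\|X^TU-P_XY^T\|\le2^{-2L-3}$ by Theorem 4.1.
> 3. Let $\Gamma$ be the symmetric part of $(XY^T)^TU$.
> 4. Find $V$ and an ordered diagonal $\Lambda$ with $\|V^TYY^TV-I\|\le\delta/2$ and $\|V^T\Gamma V-\Lambda\|\le\delta/2$.
> 5. Return $W=UV$, $V$, and $\Lambda$.

**Theorem 5.1:** Under the assumptions in Section 1, Algorithm 1 returns a $2^{-L}$-accurate CCA with probability at least $0.9$. Its running time is

$$\tilde O\big(z^{1-\theta}(nd)^\theta u^\varepsilon+u^c\big),\qquad c=2^{O(1/\varepsilon)}.$$

In particular, the time is $\tilde O((z+Nk)u^{1/4+\varepsilon}+u^c)$.

## 6 EXTENSIONS

We next give two settings in which $k$ labels cost almost as little as one.

### 6.1 Preprocessing the Data

The same data matrix is often paired with many label matrices, as in a permutation test. Part of the work can then be done in advance.

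**Theorem 6.1:** There is a constant $c=c(\varepsilon)$ with the following property. Given $k$, the matrix $X$ can be preprocessed deterministically in time $\tilde O((zk+N\sqrt{uk})u^\varepsilon+u^c)$, after which each product in Eq. (2) takes time

$$\tilde O\big((z+N\sqrt{uk})\,u^\varepsilon+u^c\big). \tag{8}$$

For any $Y$ satisfying the assumptions in Section 1, a $2^{-L}$-accurate CCA can then be computed in this time with probability at least $0.9$.

If $z\ge N\sqrt{uk}$ and $N\ge u^c$, the bound is $\tilde O(zu^\varepsilon)$. This is within a factor $u^\varepsilon L^{O(1)}$ of the cost of reading $X$ once.

### 6.2 Matrices of Any Aspect Ratio

The term $u^c$ is prohibitive when $n$ and $d$ are comparable. It can be avoided by cutting the matrix into narrow strips and dropping the preconditioner.

**Theorem 6.2:** For fixed $\varepsilon$ and $b>0$, there is a constant $c$ such that the following holds whenever $\min(n,d)\ge k^c$. Each product in Eq. (2) can be computed deterministically in time

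$$\tilde O\big(zk^\varepsilon+ndk^{-b}\big). \tag{9}$$

Suppose also that $O(L)$-bit bounds $0<\sigma_-\le\sigma_+$ on the nonzero singular values of $X$ are given. Then a $2^{-L}$-accurate CCA can be computed deterministically in $\sigma_+/\sigma_-$ times the time in Eq. (9).

When the density of $X$ is at least $k^{-b}$, this replaces the term $zk$ in the cost per iteration of [2] by $zk^\varepsilon$.

## 7 ANALYSIS OF THE RUNNING TIME

### 7.1 Comparison of Exponents

Write $z=Nu^\sigma$, and let $N$ be large enough that the additive terms are negligible. Table 1 lists the exponent $e$ in a cost $Nu^e$, omitting $\varepsilon$.

**TABLE 1.** Exponents for computing the full CCA to high accuracy

| $(\sigma,\theta)$ | Size $z+Nk$ | Direct | Dense | Theorem 5.1 | Theorem 6.1, after preprocessing |
|---|---|---|---|---|---|
| general | $\max(\sigma,\theta)$ | $\sigma+\theta$ | $1$ | $\sigma+\theta-\sigma\theta$ | $\max(\sigma,\frac{1+\theta}2)$ |
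| $(1/4,1/4)$ | $1/4$ | $1/2$ | $1$ | $7/16$ | $5/8$ |
| $(1/2,1/2)$ | $1/2$ | $1$ | $1$ | $3/4$ | $3/4$ |
| $(3/4,1/4)$ | $3/4$ | $1$ | $1$ | $13/16$ | $3/4$ |

Theorem 5.1 saves $\sigma\theta$ over the direct method and $(1-\sigma)(1-\theta)$ over the dense method. Both savings are positive throughout $0<\sigma,\theta<1$.

If the labels are sparse and the rows of $M$ are equally sparse, another option is to form $M^TM$, with exponent $2\sigma$. Theorem 5.1 improves on that step exactly when $\theta(1-\sigma)<\sigma$. This includes all $0<\theta\le\sigma$.

### 7.2 A Converse Reduction

The product cannot be bypassed by a different formulation of CCA, even for well-conditioned views.

**Theorem 7.1:** Let $h\ge\max(1,\|X\|,\|Y\|)$ be an integer and let $g=4h^2$. Set $X'=[X,\ gI_d,\ 0]$ and $Y'=[Y,\ 0,\ gI_k]$. Both matrices have condition number at most $\sqrt2$. If $(W,V,\Lambda)$ is a $1/(8g^2)$-accurate CCA of $(X',Y')$, then rounding the entries of $g^2WV^{-1}$ to the nearest integers gives $XY^T$.

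## 8 CONCLUSIONS

For very tall or very wide sparse integer data, the $k$ least-squares problems behind multilabel CCA can share work without giving up sparsity. The resulting exponent is smaller than those of the direct and dense methods at all intermediate densities and label counts. After preprocessing, the time is almost linear when $z\ge N\sqrt{uk}$. We report no experiments, since the improvement appears only at impractical sizes. It remains open whether the overhead $u^{1/4}$ can be removed in general, and whether the exponent $c$ can be made small.

## SUPPLEMENTARY FILE

### Proof of Lemma 3.1

*Proof:* Expand $\hat f$ on the right side of Eq. (5), and fix $y\le\ell$. The cells between $y$ and $\ell$ are the cells $\omega^J$, $J\subseteq[m]$, obtained from $y$ by placing a star at position $s_i$ in each row $i\in J$.

For a direction $s'$, the word $\omega^J[s']$ contains a star if $s'_i=s_i$ for some $i\in J$. Otherwise it equals $y[s']$. The coefficient of $f(y)$ is therefore

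$$\sum_{s'}\varphi_{s'}(y[s'])\sum_{J\subseteq\{i:\,s'_i\ne s_i\}}(-1)^{|J|}.$$

The inner sum is one if $s'=s$ and zero otherwise. $\square$

### Proof of Lemma 3.2

*Proof:* Fix a set of $i$ rows, and consider the cells whose star-free rows are exactly these. There are $R(q/p)^i$ such cells, and $q^i$ of them lie below each box. Hence the number of them in $\mathcal D(\mathcal W)$ is at most

$$\min\{|\mathcal W|q^i,\ R(q/p)^i\}\le(|\mathcal W|q^i)^{1-\gamma}\big(R(q/p)^i\big)^\gamma=|\mathcal W|^{1-\gamma}R^\gamma,$$

where the equality uses $p^\gamma=q$. Sum over the $2^m$ sets of rows. $\square$

### Proof of Lemma 3.3

*Proof:* At most $mq$ cells arise from a given cell by filling one star, so a graph search from $\mathcal W$ lists $\mathcal D$.

Let $\zeta_i$ add, to the value at each cell with a star in row $i$, the $q$ values obtained by filling that star. All these cells belong to $\mathcal D$. We have $\zeta=\zeta_1\cdots\zeta_m$, and each factor has at most $(q+1)|\mathcal D|$ nonzero entries. Apply the factors, or their transposes, in turn. $\square$

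### Proof of Lemma 3.4

*Proof:* Let $Eb$ be the evaluation table of the unique polynomial of degree less than $D$ in each of $r$ variables that takes the value $b_s$ at $\alpha_s$. Its restriction $\tau\mapsto(Eb)(\alpha_s+\tau\alpha_j)$ has degree at most $r(D-1)<t$. The $t$th finite difference of this restriction vanishes, which is Eq. (6).

The map $E$ is the $r$th Kronecker power of a $\pi\times D$ interpolation matrix. Applying this matrix, or its transpose, in one variable at a time gives the stated cost. Finally, $\tau$ is invertible modulo $\pi$, so $\alpha_j=(\xi-\alpha_s)/\tau$ determines $j$. $\square$

### Proof of Theorem 3.1

*Proof:* Splitting entries into signs and binary digits reduces the task to $O(L^2)$ tasks on $0/1$ matrices, without enlarging the support of $M$. We treat one such task.

*Parameters.* Set

$$r=\lceil4/\varepsilon\rceil,\quad p=2^r,\quad q=2^{\lceil\theta r\rceil},\quad m=\lceil\log_pu\rceil,\quad K=p^m,\quad D=2^m,\quad t=rD.$$

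Then $u\le K<pu$, $K=D^r$, and $\theta\le\gamma\le\min(1,\theta+1/r)$. Also $q^m=K^\gamma\ge k$ and $R\le K^p$. Pad with zeros so that $M$ has $K$ columns, $C$ has $K$ rows, and the columns of $B$ and $C$ are indexed by $[q]^m$. Identify the directions with $[K]$.

Let $N_0$ be a multiple of $R$ between $K^{p+3}$ and $2K^{p+3}$. If $N<N_0$, direct multiplication costs $O(u^{p+5})$. Otherwise, pad $N$ to a multiple of $N_0$, which at most doubles it. Split the rows into *blocks* of size $N_0$, and each block into *tiles* of size $R$. Results from different blocks are concatenated or added over the integers.

Within a block, all output entries lie in $[0,N_0]$. By Bertrand's postulate, there are $r(p+4)$ distinct primes with $t<\pi=O(t)$. Their product exceeds $K^{p+4}\ge N_0$. By the Chinese remainder theorem, it suffices to work modulo each of these constantly many primes. Fix one of them, and note that $\pi^r=O(K)$.

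*A table for $C$.* An *instance* is a pair $\iota=(\tau,\xi)\in[t]\times\mathbb F_\pi^r$. There are $O(tK)$ instances. For a direction $s$, let $j(\iota,s)$ be the index with $\xi=\alpha_s+\tau\alpha_j$, if it exists. Let $\varphi^\iota_s$ be row $j(\iota,s)$ of $C$, or zero if the index does not exist.

The table of all values $\hat\varphi^\iota(\omega)$ has $O(tK2^mR)$ entries, each a sum of at most $K$ entries of $C$. The linear map from $C$ to this table, and its transpose, can thus be applied in time $O(K^{p+3})=O(N_0)$. This map is the same for every tile.

*The identity for one tile.* Index the rows of the tile by the boxes. For a direction $s$ and a grid cell $y$, put

$$b_s(y)=B[\ell,\,y[s]],$$

where $\ell$ is the box of direction $s$ above $y$. For each $y$, apply $E$ to $(b_s(y))_s$, and call the value at $\xi$ of the result $f_\xi(y)$. By Eq. (6), for a box $\ell$ of direction $s$ and any column $j$,

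$$(BC^T)[\ell,j]=\sum_{y\le\ell}b_s(y)\,C[j,y[s]]=\sum_{\tau=1}^t\lambda_\tau\sum_{y\le\ell}f_{\xi}(y)\,\varphi_s^{(\tau,\xi)}(y[s]), \tag{10}$$

where $\xi=\alpha_s+\tau\alpha_j$ in the $\tau$th term.

Put $a_\iota(\ell)=\lambda_\tau M[\ell,j(\iota,s(\ell))]$, with value zero if the index does not exist. Let $\mathcal W_\iota$ be the support of $a_\iota$. If the tile has $z_0$ nonzeros, then $\sum_\iota|\mathcal W_\iota|\le tz_0$, and these sets can be listed directly from the nonzeros.

Extend $a_\iota$ by zero to $\mathcal D_\iota=\mathcal D(\mathcal W_\iota)$, and let $\hat a_\iota=\zeta^Ta_\iota$. Eq. (10) and Lemma 3.1 give the following identity of bilinear forms in $B$ and $C$:

$$\Phi:=\sum_{\ell,j}M[\ell,j]\,(BC^T)[\ell,j]=\sum_{\iota=(\tau,\xi)}\ \sum_{\omega\in\mathcal D_\iota}(-1)^{|\omega|}\,\hat a_\iota(\omega)\,\hat f_\xi(\omega)\,\hat\varphi^\iota(\omega). \tag{11}$$

On $\mathcal D_\iota$ we have $\hat f_\xi=\zeta f_\xi$, where $f_\xi$ is extended by zero to cells with stars.

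*The three outputs.* The matrix $M^TB$ lists the coefficients of $\Phi$ as a linear form in $C$. For each tile, add $(-1)^{|\omega|}\hat a_\iota(\omega)\hat f_\xi(\omega)$ to a counter indexed by $(\iota,\omega)$. At the end of the block, apply the transposed table map to the counters.

The matrix $MC$ lists the coefficients of $\Phi$ as a linear form in $B$. Compute the table once per block. For each tile and instance, apply $\zeta^T$ to $(-1)^{|\omega|}\hat a_\iota\hat\varphi^\iota$ and restrict the result to the grid. Summing over $\tau$ gives the coefficient of each $f_\xi(y)$. Applying $E^T$ for each $y$ then gives the coefficient of each entry of $B$.

The selected entries of $BC^T$ follow from Eq. (10) by applying $\zeta$ to $(-1)^{|\omega|}\hat f_\xi\hat\varphi^\iota$. For this output, take $M$ to be the indicator of the required positions. Every $\lambda_\tau$ is nonzero because $\pi>t$, so each required box lies in the corresponding set $\mathcal W_\iota$.

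*Cost.* All pairs $(\iota,\omega)$ fit in direct-address arrays of size $O(N_0)$. These are initialized once per block, and between tiles only the working entries that were touched are cleared. Computing an address takes $O(m)$ time.

By Eq. (3), the encodings for a tile cost $O(|\mathcal G|DK)=O(2^mRK^\gamma)$. By Lemma 3.2 and Hölder's inequality,

$$\sum_\iota|\mathcal D_\iota|=O\big(2^m(tz_0)^{1-\gamma}(tKR)^\gamma\big)=O\big(4^mz_0^{1-\gamma}(RK)^\gamma\big).$$

Apply Lemma 3.3, and use Hölder's inequality again to sum over the tiles. Since $z\ge N$, we have $NK^\gamma\le z^{1-\gamma}(NK)^\gamma$. The total time, including the encodings and the work per block, is therefore

$$O\big(m^24^m\,z\,(NK/z)^\gamma\big).$$

Finally, $1\le NK/z=O(K)$ and $\gamma-\theta\le1/r$, so $(NK/z)^\gamma=O(2^m(Nu/z)^\theta)$. The remaining factor is $m^28^m=m^2K^{3/r}=O(u^\varepsilon)$. $\square$

### Proof of Theorem 4.1

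*Proof:* If $n\ge d$, set $M=X^T$ and $F=XY^T$. Otherwise set $M=X$ and $F=Y^T$. Let $G=M^TM$ and $Z_*=G^\dagger F$.

We use the following embedding theorem [4], [5]. Let $S$ have $c_0u^2$ rows, for a sufficiently large absolute constant $c_0$. Let each of its $N$ columns independently contain one random sign in a uniformly random row. Then, with probability at least $0.9$, the matrix $\tilde G=(SM)^T(SM)$ satisfies

$$\tfrac34G\preceq\tilde G\preceq\tfrac54G.$$

Assume that this holds. The sparse matrix $SM$ takes time $\tilde O(z)$, and the rational matrix $\tilde G^\dagger$ takes time $\operatorname{poly}(u,L)$. Starting from $Z_0=0$, iterate

$$Z_{i+1}=Z_i+\tilde G^\dagger\big(F-M^T(MZ_i)\big),$$

rounding each entry to a multiple of $2^{-10L}$.

The matrices $G$ and $\tilde G$ have the same range, so $\tilde G^\dagger F=\tilde G^\dagger GZ_*$. Before rounding, the error $\Delta_i=M(Z_i-Z_*)$ is thus multiplied by $I-M\tilde G^\dagger M^T$. On the range of $M$, the eigenvalues of $M\tilde G^\dagger M^T$ lie in $[4/5,4/3]$. Since $\|M\|\le2^{2L}$ and $\sqrt{uk}\le2^L$,

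$$\|\Delta_{i+1}\|_F\le\tfrac13\|\Delta_i\|_F+2^{-7L}.$$

Both $\|Z_*\|_F$ and $\|\Delta_0\|_F$ are $2^{O(L)}$. Hence $\|\Delta_i\|_F\le2^{-6L}$ after $O(L)$ steps.

The component of $Z_i-Z_*$ in the range of $G$ has norm at most $2^L\|\Delta_i\|_F$. The other component consists only of accumulated rounding errors. All iterates therefore have $O(L)$ bits, and Theorem 3.1 applies after scaling.

If $n\ge d$, return $U=Z_i$, for which $X^TU-P_XY^T=\Delta_i$. Otherwise return $U=MZ_i$. In that case $GZ_*=P_XY^T$, so the error is $M^T\Delta_i$, whose Frobenius norm is at most $2^{-4L}$. $\square$

### Proof of Theorem 5.1

*Proof:* Step 2 is Theorem 4.1 with $2L+3$ in place of $L$. Let $\Delta=X^TU-P_XY^T$. Step 4 gives the first inequality in Eq. (1), and hence $\|Y^TV\|\le2$ and $\|V\|\le2^{L+1}$. It follows that

$$\|X^TW-P_XY^TV\|=\|\Delta V\|\le\delta/4.$$

The matrix $V^T(\Gamma-YP_XY^T)V$ is the symmetric part of $(Y^TV)^T\Delta V$, so its norm is at most $\delta/2$. Together with Step 4, this gives the second inequality in Eq. (1).

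Step 4 consists of two approximate symmetric diagonalizations of order $k$: one to whiten $YY^T$, and one for the whitened $\Gamma$. The classical Jacobi method [21], run with $O(L)$ bits, does this in time $\operatorname{poly}(k,L)$ without any gap assumption.

The product $XY^T$ is of the form in Eq. (2). The products $YY^T$, $(XY^T)^TU$, and $UV$ each have two dimensions equal to $k$. By Theorem 3.1 they cost $\tilde O(Nk^{1+\varepsilon}+k^c)$, which is within Eq. (7).

For the last claim, write $z=Nu^\sigma$. Then

$$\frac{z^{1-\theta}(nd)^\theta}{\max(z,Nk)}=u^{\min(\sigma,\theta)\,(1-\max(\sigma,\theta))}\le u^{1/4}.\qquad\square$$

### Proof of Theorem 6.1

*Proof:* We modify the proof of Theorem 3.1 by using only directions that rarely agree. As before, it suffices to treat $0/1$ matrices.

*Parameters.* Keep $r=\lceil4/\varepsilon\rceil$, and set

$$m=\Big\lceil\frac{\log_2\sqrt{uk}}{r}\Big\rceil,\quad K=2^{rm},\quad q=2^{\lceil(\log_2k)/m\rceil},\quad p=2^{r(r+1)},\quad h=\lfloor m/r\rfloor.$$

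Again let $D=2^m$ and $t=rD$. Then $K=\Theta(\sqrt{uk})$ and $k\le q^m\le2^mk$. Since $k\le K$, we also have $q\le2^r$ and $q^h\le2^m$.

Choose a set $\mathcal S\subset[p]^m$ of $K$ directions, any two of which agree in at most $h$ positions. A greedy choice succeeds in time $\operatorname{poly}(u)$, because each chosen word excludes at most $2^mp^{m-h-1}\le p^m/K$ words. For distinct $s,s'\in\mathcal S$, fix a set $T(s,s')\subset[m]$ of size $h$ that contains all positions where they agree.

The rows of a tile are now the $R'=Kq^{(p-1)m}$ boxes with direction in $\mathcal S$, so $|\mathcal G|=R'q^m/K$. Split the columns of $M$ into $O(u/K)$ strips of width $K$. For each strip, define $\varphi^\iota_s$, $a_\iota$, and $\mathcal W_\iota$ as before, with $\varphi_s^\iota=0$ for $s\notin\mathcal S$. The arrays $f_\xi$ do not depend on the strip.

*The identity.* Let $\ell$ be a box of direction $s\in\mathcal S$. Let $\omega\le\ell$ be obtained by filling the stars in a set $T$ of $h$ rows. Define

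$$g_\iota(\ell,\omega)=\sum_{s'\in\mathcal S\setminus\{s\}:\ T(s,s')=T}\varphi^\iota_{s'}(\omega[s']).$$

In each term, $\omega[s']$ has no star and equals $y[s']$ for every $y\le\omega$. Subtracting the terms $s'\ne s$ from $\hat\varphi^\iota(y)$ therefore gives

$$\sum_{y\le\ell}f_\xi(y)\varphi^\iota_s(y[s])=\sum_{y\le\ell}f_\xi(y)\hat\varphi^\iota(y)-\sum_{\substack{\omega\le\ell\\|\omega|=m-h}}\hat f_\xi(\omega)g_\iota(\ell,\omega).$$

With $\hat a_\iota(y)=\sum_{\ell\ge y}a_\iota(\ell)$, Eq. (10) now yields

$$\Phi=\sum_{\text{strips}}\sum_\iota\Bigg[\sum_{y\in\mathcal G}\hat a_\iota(y)f_\xi(y)\hat\varphi^\iota(y)-\sum_{\ell\in\mathcal W_\iota}\ \sum_{\substack{\omega\le\ell\\|\omega|=m-h}}a_\iota(\ell)\hat f_\xi(\omega)g_\iota(\ell,\omega)\Bigg]. \tag{12}$$

For a tile with $z_0$ nonzeros, the first part has $O(ut|\mathcal G|)=O(4^mR'\sqrt{uk})$ terms. The second part has at most $tz_02^mq^h=O(8^mz_0)$ terms.

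*Preprocessing.* The values $\hat a_\iota(y)$ depend only on $M$. We compute and store them by direct summation. Over all tiles, this takes $O(tzq^m)=O(4^mzk)$ additions and $O(4^mN\sqrt{uk})$ table entries.

*The partial sums.* Let $Q$ be the invertible $q\times q$ matrix that keeps the first $q-1$ entries of a vector and replaces the last by the sum of all entries. For each $\xi$, apply $Q$ to $f_\xi$ along all $pm$ coordinates of the grid.

Given $s\in\mathcal S$ and a set $T$ of $h$ rows, restrict the transformed array by fixing the positions $(i,s_i)$, $i\notin T$, to the last symbol. Apply $Q^{-1}$ along the remaining coordinates. This produces all values $\hat f_\xi(\omega)$ with stars in the fixed positions, using $O(m)$ operations per value.

The total number of values, over all $\xi$, $s$, and $T$, is

$$O\big(K\cdot K\cdot2^m\cdot|\mathcal G|q^{h-m}\big)=O(4^mR'K).$$

The encodings and the initial transforms cost $O(m4^mR'k)$. Every stage is an explicit sparse linear map, so the transposed computation has the same cost.

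*The products.* The tables $\hat\varphi^\iota$ and $g_\iota$ are linear in $C$ and independent of the tile. They and their transposes can be evaluated in time $\operatorname{poly}(u)$. Choose blocks of $\operatorname{poly}(u)$ rows, large enough to absorb this cost. Smaller inputs are multiplied directly. Each prime exceeds $2^m\ge u^{1/(2r)}$, so constantly many primes again suffice.

To obtain $M^TB$, accumulate the coefficients of the table entries in Eq. (12) and apply the transposed table map. To obtain $MC$, accumulate the coefficients of $f_\xi(y)$ and $\hat f_\xi(\omega)$, and apply the transposes of the partial-sum maps and of $E$. The total time is

$$O\big(m^28^m(z+N\sqrt{uk})\big)+\operatorname{poly}(u).$$

Since $8^m=O(u^{3/r})$, this proves Eq. (8).

Use these products in Algorithm 1. By the two preceding proofs, its remaining work is $\tilde O(z+Nk^{1+\varepsilon})+\operatorname{poly}(u,L)$, which is also within Eq. (8). $\square$

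### Proof of Theorem 6.2

*Proof:* Choose an integer $r\ge2(b+\varepsilon)/\varepsilon$ and put $w=k^r$. For $c\ge r$, we can cut $M$ into at most $2u/w$ strips of width $w$, padding the last one. Apply Theorem 3.1 to each strip with $\varepsilon/(2r)$ in place of $\varepsilon$. The exponent $\theta$ of a strip is $1/r$.

The sparsity parameters of the strips sum to at most

$$z+2nd/w\le z':=z+2ndk^{-b-\varepsilon}.$$

By Hölder's inequality, the leading terms sum to at most

$$k^{\varepsilon/2}z'(2nd/z')^{1/r}\le k^\varepsilon z'=zk^\varepsilon+2ndk^{-b}.$$

The additive terms sum to $O(nd/w)$ once $N$ exceeds a fixed power of $w$. This proves Eq. (9).

For CCA, let $\chi=\sigma_+/\sigma_-$. By enlarging $\sigma_+$ we may assume $\chi\ge2$. Replace Step 2 of Algorithm 1 by the heavy-ball iteration [24]

$$U_{i+1}=U_i+\eta(XY^T-XX^TU_i)+\beta(U_i-U_{i-1}),$$

where $U_0=U_{-1}=0$, $\eta=4/(\sigma_++\sigma_-)^2$, and $\beta=((\chi-1)/(\chi+1))^2$.

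On an eigenspace of $XX^T$ with eigenvalue $\mu>0$, the error recurrence has characteristic polynomial $x^2-(1+\beta-\eta\mu)x+\beta$. Both roots have modulus $\sqrt\beta$. A perturbation is therefore multiplied by at most $(i+1)\beta^{i/2}$ after $i$ steps.

It follows that the initial error falls below the required level in $O(\chi L)$ steps. Rounding errors are amplified in total by at most $(1-\sqrt\beta)^{-2}\le\chi^2$. In the null space they do not affect $X^TU_i$, and after $i$ steps they are amplified by at most $i/(1-\beta)$. Since $\chi\le2^{O(L)}$, rounding to $O(L)$ bits suffices.

The dense steps of Algorithm 1, performed directly, cost $\tilde O((n+d)k^2)+\operatorname{poly}(k,L)$. For large enough $c$, this is $\tilde O(ndk^{-b})$. $\square$

### Proof of Theorem 7.1

*Proof:* The eigenvalues of $X'X'^T$ and $Y'Y'^T$ lie in $[g^2,2g^2]$, and $X'Y'^T=XY^T$. Let $U_*=(g^2I+XX^T)^{-1}XY^T$. Then

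$$\|g^2U_*-XY^T\|=\|XX^TU_*\|\le h^4/g^2=1/16.$$

Let $\delta=1/(8g^2)$. The third inequality in Eq. (1) reads $\|X'^T(W-U_*V)\|\le\delta$, so $\|W-U_*V\|\le\delta/g$. The first inequality shows that $V$ is invertible and that

$$\|V^{-1}\|\le\|Y'\|/\sqrt{1-\delta}\le2g.$$

Consequently,

$$\|g^2WV^{-1}-XY^T\|\le2g^2\delta+1/16<1/2.$$

The entries of $XY^T$ are integers, so rounding recovers them. $\square$
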